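# A Short Proof of Adaptivity in Non-stationary Stochastic Optimization With Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang (2025) showed that smooth, strongly concave functions can be tracked from noisy bandit feedback with dynamic regret $\tilde O(d^2V_T^{1/3}T^{2/3}+d^{3/2}\sqrt T)$ when their total variation $V_T$ is unknown. That proof rests on the black-box reduction of Wei and Luo (2021). We give a short direct proof with a different policy, which holds one point and moves only when a randomly scheduled test certifies an improvement. The analysis consists of two counting arguments and a bound for a single gradient step, and its only outside ingredient is the Azuma–Hoeffding inequality for vectors. Under the same assumptions it gives the stronger bound $\tilde O(d^{2/3}V_T^{1/3}T^{2/3}+d\sqrt T)$.

## 1. Introduction

In non-stationary stochastic optimization, nature fixes unknown functions $f_1,\dots,f_T$ on a convex set $\mathcal X\subseteq\mathbb R^d$. In period $t$ a policy chooses $x_t\in\mathcal X$ and sees only a number $y_t$ with

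$$\mathbb E[y_t\mid x_t,\ \text{past}]=f_t(x_t).$$

The policy is judged by its *dynamic regret*

$$R_T=\mathbb E\Big[\sum_{t=1}^T f_t(x_t^*)-f_t(x_t)\Big],\qquad x_t^*=\arg\max_{x\in\mathcal X}f_t(x).$$

The functions may change subject to a budget,

$$\sum_{t=1}^{T-1}\|f_{t+1}-f_t\|_\infty\le V_T .$$

For smooth, strongly concave functions, Besbes et al. (2015) identified $V_T^{1/3}T^{2/3}$ as the optimal order of regret.

**The adaptivity problem.** The policy of Besbes et al. restarts on a schedule computed from $V_T$. The problem is to match its regret without knowing $V_T$. This is hard because exploration is costly, and the right amount depends on changes that only exploration can reveal.

**Existing results.** Tuning by an outer bandit algorithm (Cheung et al. 2022) adds a term of order $T^{3/4}$. Wang (2025, Theorem 1 of the arXiv version) solved the problem by giving a policy that does not use $V_T$ and satisfies

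$$R_T=\tilde O\big(d^2V_T^{1/3}T^{2/3}+d^{3/2}\sqrt T\big).\tag{1}$$

The proof has two layers. The first follows the iterates of an inexact gradient method and extracts optimistic estimates of the optimal value, valid while the drift is small. The second is the main theorem of Wei and Luo (2021), which supplies the adaptivity. Their reduction pauses and resumes copies of the base method inside blocks of doubling length, monitors them with two change tests, and restarts when either test fails. We know of no earlier proof of (1) that avoids this reduction.

**Our contributions.** We replace both layers. The guarantee (1) is obtained under Wang's assumptions, for every $V_T\ge0$ and with smaller powers of $d$, by a different and simpler policy.

The policy never asks whether the environment has changed, and it never discards its current point. It asks only whether one gradient step would improve that point. The question refers to the *average* of the functions sampled. This average is smooth and strongly concave however large the drift is, so the answer needs no near-stationarity condition. The proof then has three parts:

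- With about $K$ moves, the regret is about $\sqrt{KT}$ plus the usual cost of drift (Lemma 1).
- There are few moves, since each removes a fixed fraction of the optimality gap and only variation can restore it (Lemma 2).
- A single estimated gradient step provides the required test (Lemma 3).

### 1.1. Assumptions and notations

Let $T\ge2$. The assumptions are those of Wang (2025), and $\|\cdot\|$ denotes the Euclidean or operator norm.

1. *(Boundedness.)* $\mathcal X$ is compact and convex, $|f_t|\le1$, and $|y_t|\le1$.
2. *(Smoothness.)* Each $f_t$ is twice continuously differentiable, with $\|\nabla^2f_t\|\le L$ on $\mathcal X$. Enlarging $L$ if necessary, we take $L\ge1$.
3. *(Strong concavity.)* $-\nabla^2f_t\succeq\sigma I$ on $\mathcal X$, for some $\sigma>0$.
4. *(Interior maximizer.)* For some $c_0\in(0,1)$, every $x_t^*$ lies in the compact convex set $\mathcal Z$ of points $z$ such that the closed ball of radius $c_0$ about $z$ is contained in $\mathcal X$.

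Wang also assumes bounds on the gradients and on the diameter of $\mathcal X$, which we do not need. As in the model of Wei and Luo, the functions are chosen before play begins. If they are drawn at random, we condition on them. The notation $\tilde O$ hides logarithms and polynomial factors in $L$, $1/\sigma$ and $1/c_0$, and in (1) also in the diameter.

For $z\in\mathcal Z$ put

$$\operatorname{gap}(F,z)=\max_{x\in\mathcal Z}F(x)-F(z),$$

so that $\operatorname{gap}(f_t,z)=f_t(x_t^*)-f_t(z)$. For an interval $W=[s,e]$ of periods let $\Delta_W=\sum_{t=s}^{e-1}\|f_{t+1}-f_t\|_\infty$. If $F$ and $G$ are each an average of some of the functions $f_t$, $t\in W$, then

$$|\operatorname{gap}(F,z)-\operatorname{gap}(G,z)|\le2\|F-G\|_\infty\le2\Delta_W.\tag{2}$$

We use the vector Azuma–Hoeffding inequality (Pinelis 1994, Theorem 3.5). If $\xi_1,\dots,\xi_n$ are martingale differences in $\mathbb R^d$ with $\|\xi_s\|\le b$, then for all $r>0$,

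$$\Pr\Big[\Big\|\frac1n\sum_{s=1}^n\xi_s\Big\|\ge r\Big]\le2\exp\Big(-\frac{nr^2}{2b^2}\Big).\tag{3}$$

### 1.2. Other related works

Several of our ingredients are borrowed. Random exploration at many scales, and the argument that a bad stretch cannot escape it for long, come from Auer et al. (2019) and Chen et al. (2019). Our testing probability grows with the square root of the window length, as in Wei and Luo (2021), and with the square root of an event counter, as in Auer et al. (2019).

The gradient estimator is that of Flaxman et al. (2005), and Wang (2025) already uses batched estimates with a fixed step size. Accepting a step only on evidence of sufficient improvement is standard in stochastic trust-region and direct-search methods (Chen et al. 2018, Achddou et al. 2022). Close in spirit is the work of Zhang (2026) on adversarial multi-armed bandits, where improvements found on dyadic intervals are used to raise a learning rate.

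For *known* $V_T$, Liu et al. (2025) obtain the rate $d^{2/3}V_T^{1/3}T^{2/3}$ and a matching lower bound in a model with sub-Gaussian noise. They treat unknown budgets with an outer bandit algorithm, as do Yang et al. (2026) for the path length of the maximizers.

## 2. Multi-scale testing without prior knowledge

This section reduces the problem to testing whether a given point can be improved. It uses neither smoothness nor concavity.

Let $J=\lceil\log_4T\rceil$, and let $N$ be a positive integer to be fixed later. For each *level* $j=1,\dots,J$ set

$$\epsilon_j=2^{-j},\qquad n_j=4^jN,\qquad w_j=Jn_j=\rho^2/\epsilon_j^2,\qquad\text{where }\rho=\sqrt{JN}.$$

Level $j$ cuts $\{1,\dots,T\}$ into consecutive *windows* of length $w_j$. The last window may be shorter, and those of length $w_j$ are called *full*. Each window lies inside one window of every higher level.

Levels take turns: level $j$ owns the periods $t\equiv j\pmod J$. A full level-$j$ window $I$ contains $n_j$ periods owned by level $j$. We write $F_I$ for the average of $f_t$ over these periods.

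**Definition 1.** Let $\kappa\ge2$ be an integer. An *improvement test* is started at a point $z\in\mathcal Z$ at the beginning of a level-$j$ window $I$. It chooses $x_t\in\mathcal X$ in the periods of $I$ owned by level $j$. If $I$ is full and the test is not cancelled, it finishes at the end of $I$ and may *propose* a point $z^+\in\mathcal Z$. Each of its queries must satisfy

- **(a)** $\mathbb E[f_t(z)-f_t(x_t)\mid\text{past}]\le\epsilon_j$.

The test *errs* if it finishes and violates one of the following:

- **(b)** if $\operatorname{gap}(F_I,z)\ge\kappa\epsilon_j$, it makes a proposal;
- **(c)** any proposal satisfies $F_I(z^+)-F_I(z)\ge\max\{\epsilon_j,\ \operatorname{gap}(F_I,z)/\kappa\}$.

Given the history up to its start, it must err with probability at most $T^{-2}$.

> **Algorithm 1 (hold, test and move).** Choose any $z\in\mathcal Z$ and set $k=1$. In each period $t=1,\dots,T$:
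>
> 1. For each level $j$ with a window beginning at $t$, start a test at $z$ with probability $\min\{1,\sqrt{kw_j/T}\}$, using a fresh coin.
> 2. If the level that owns $t$ has a running test, let that test choose $x_t$. Otherwise play $x_t=z$.
> 3. If a test finishes now and proposes $z^+$ (take the lowest level if there are several), then *move*: set $z\leftarrow z^+$ and $k\leftarrow k+1$, and cancel all running tests.

Let $K$ be the final value of $k$, so that there are $K-1$ moves. The next two lemmas hold for every level $i$, which is a parameter of the analysis only.

**Lemma 1.** *For every level $i$, Algorithm 1 satisfies*

$$R_T\le\kappa\epsilon_iT+2w_iV_T+9\kappa J\rho\sqrt{T\,\mathbb EK}.$$

*Proof.* For a window $I$, let $z_I$, $k_I$ and $p_I$ be the held point, the counter and the testing probability at its start. Call a level-$j$ window $I$ *costly* if at least one of the following holds, and *quiet* otherwise:

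- (i) it contains a move or is not full;
- (ii) a test is started for it;
- (iii) it is full and untested, and $\operatorname{gap}(F_I,z_I)\ge\kappa\epsilon_j$.

We first show that

$$\mathbb E[\text{number of periods in costly level-}j\text{ windows}]\le6\sqrt{w_jT\,\mathbb EK}.\tag{4}$$

There are at most $K$ windows of type (i). They cover at most $\min\{T,Kw_j\}\le\sqrt{w_jTK}$ periods.

The expected number of periods in windows of type (ii) is $\mathbb E\sum_I|I|\,p_I$. This is at most $\mathbb E\sqrt{w_jTK}$, because $p_I\le\sqrt{Kw_j/T}$.

Type (iii) requires the event $A_I=\{p_I<1,\ \operatorname{gap}(F_I,z_I)\ge\kappa\epsilon_j\}$. Since $F_I$ is fixed in advance, $A_I$ is determined by the history $\mathcal H_I$ before $I$. On $A_I$, a test started for $I$ is cancelled by a move, or errs, or makes a proposal by (b). Hence, on $A_I$,

$$\Pr[I\text{ contains a move}\mid\mathcal H_I]\ge(1-T^{-2})\,p_I\ge\tfrac12\sqrt{k_Iw_j/T}.$$

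The level-$j$ windows that contain a move have distinct counters $k_I\le K$. Therefore

$$\mathbb E\sum_I\mathbf 1_{A_I}\le\mathbb E\sum_{I\text{ contains a move}}2\sqrt{\frac{T}{k_Iw_j}}\le\mathbb E\sum_{k=1}^K2\sqrt{\frac{T}{kw_j}}\le4\,\mathbb E\sqrt{\frac{TK}{w_j}}.$$

So type (iii) covers at most $4\,\mathbb E\sqrt{w_jTK}$ periods in expectation. Adding the three bounds and applying Jensen's inequality gives (4).

Now let $h_t$ be the sum of $\epsilon_j$ over the levels $j$ at which the window containing $t$ is costly. By (4) and $\epsilon_j\sqrt{w_j}=\rho$,

$$\mathbb E\sum_th_t\le6J\rho\sqrt{T\,\mathbb EK}.\tag{5}$$

Let $z_t$ be the point held in period $t$. Tested windows are costly, so (a) bounds the cost of exploration:

$$\mathbb E[f_t(z_t)-f_t(x_t)]\le\mathbb Eh_t.\tag{6}$$

It remains to bound the gap at $z_t$. Let $W(t)$ be the level-$i$ window containing $t$. Let $j\le i$ be the largest level at which the window $I$ containing $t$ is quiet. Then $z_t=z_I$, $\operatorname{gap}(F_I,z_t)<\kappa\epsilon_j$ and $I\subseteq W(t)$, so (2) gives

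$$\operatorname{gap}(f_t,z_t)\le\kappa\epsilon_j+2\Delta_{W(t)}.$$

If there is no such level, this holds with $j=0$ and $\epsilon_0=1$, because gaps are at most $2\le\kappa$. In either case the levels $j+1,\dots,i$ are costly at $t$, and so $\epsilon_j=\epsilon_i+\sum_{\ell=j+1}^i\epsilon_\ell\le\epsilon_i+h_t$. Thus

$$\operatorname{gap}(f_t,z_t)\le\kappa\epsilon_i+2\Delta_{W(t)}+\kappa h_t.\tag{7}$$

Sum (6) and the expectation of (7) over $t$. The lemma follows from (5), $\sum_t\Delta_{W(t)}\le w_iV_T$ and $6(\kappa+1)\le9\kappa$. $\square$

**Lemma 2.** *For every level $i$, Algorithm 1 satisfies*

$$\mathbb EK\le4\kappa\Big(J+\frac{V_T}{\epsilon_i}\Big)+\frac T{w_i}.$$

*Proof.* There are at most $\sum_jT/w_j\le T$ full windows, so some test errs with probability at most $1/T$. Since $K\le1+T/w_1\le T$, this event contributes at most $1$ to $\mathbb EK$. Suppose from now on that no test errs.

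Let $I_k$ be the window of the test that causes the $k$-th move. A move cancels all running tests, so $I_1,I_2,\dots$ are disjoint and in increasing order. In particular, at most $T/w_i$ moves come from levels above $i$.

Put $a_k=\operatorname{gap}(F_{I_k},z_{I_k})$, and let $W_k$ be the smallest interval containing $I_k$ and $I_{k+1}$. By (c) and (2),

$$a_1\le2,\qquad a_{k+1}\le(1-1/\kappa)\,a_k+2\Delta_{W_k}.$$

Each period lies in at most two of the $W_k$, so $\sum_k\Delta_{W_k}\le2V_T$. Unrolling the recursion and summing the geometric series gives

$$\sum_{k>\kappa J}a_k\le2\kappa(1-1/\kappa)^{\kappa J}+4\kappa V_T\le2\kappa\epsilon_i+4\kappa V_T,$$

where we used $e^{-J}\le\epsilon_i$. By (c), a move from a level at most $i$ has $a_k\ge\epsilon_i$. So at most $2\kappa+4\kappa V_T/\epsilon_i$ such moves occur after the first $\kappa J$ moves. Altogether,

$$\mathbb EK\le2+\kappa J+2\kappa+4\kappa V_T/\epsilon_i+T/w_i,$$

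and $2+2\kappa\le3\kappa J$. $\square$

## 3. Main results

We now construct an improvement test, check Definition 1, and combine the lemmas.

### 3.1. A one-step estimating gradient test

The test estimates the gradient at $z$ and forms a quadratic model of the gain from moving. It proposes the maximizer of the model if the predicted gain is large enough.

> **Algorithm 2 (level-$j$ test at $z$).** Put $\delta=c_0\sqrt{\epsilon_j/(2L)}$.
>
> 1. In each period of the test, draw $u_t$ uniformly from the unit sphere, play $x_t=z+\delta u_t$, and record $g_t=(d/\delta)\,y_tu_t$.
> 2. On finishing, let $\hat g$ be the average of the $n_j$ vectors $g_t$, and define
> $$q(x)=\langle\hat g,x-z\rangle-L\|x-z\|^2 .$$
> 3. Let $z^+$ maximize $q$ over $\mathcal Z$; that is, $z^+$ is the projection of $z+\hat g/(2L)$ onto $\mathcal Z$. Propose $z^+$ if $q(z^+)\ge2\epsilon_j$.

### 3.2. Analysis under arbitrary drift

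**Lemma 3.** *Algorithm 2 satisfies Definition 1 with*

$$N=\lceil32\,d^2c_0^{-2}\ln(2T^2)\rceil,\qquad\kappa=\lceil9L/\sigma\rceil .$$

*Proof.* Write $\epsilon=\epsilon_j$ and $F=F_I$, and note that $\kappa\ge9$ because $\sigma\le L$. The queries are feasible since $\delta\le c_0$. As $u_t$ has mean zero, smoothness gives

$$\mathbb E[f_t(z)-f_t(x_t)\mid\text{past}]\le L\delta^2/2\le\epsilon,$$

which is (a).

Next we bound the error of $\hat g$. Put $r=\sqrt{L\epsilon/2}$. The conditional mean of $g_t$ is $(d/\delta)\,\mathbb E_u[f_t(z+\delta u)u]$. By the divergence theorem, this is the average of $\nabla f_t$ over the ball of radius $\delta$ about $z$. It is therefore within $L\delta\le r$ of $\nabla f_t(z)$.

The centered vectors $g_t-\mathbb E[g_t\mid\text{past}]$, taken to be zero after a cancellation, are martingale differences of norm at most $2d/\delta$. By (3), their average has norm at least $r$ with probability at most

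$$2\exp\Big(-\frac{n_jr^2\delta^2}{8d^2}\Big)=2\exp\Big(-\frac{Nc_0^2}{32d^2}\Big)\le T^{-2}.$$

It thus suffices to prove (b) and (c) when $\|\hat g-\nabla F(z)\|\le2r=\sqrt{2L\epsilon}$. In that case the AM–GM inequality gives, for every $v\in\mathbb R^d$,

$$|\langle\hat g-\nabla F(z),v\rangle|\le\epsilon+\tfrac L2\|v\|^2.\tag{8}$$

The average $F$ inherits Assumptions 2 and 3. Smoothness and (8) give

$$F(z^+)-F(z)\ge\langle\nabla F(z),z^+-z\rangle-\tfrac L2\|z^+-z\|^2\ge q(z^+)-\epsilon.\tag{9}$$

Let $z+v$ maximize $F$ over $\mathcal Z$, and put $\gamma=\sigma/(3L)\in[3/\kappa,1]$. Then $z+\gamma v\in\mathcal Z$. Using (8) and then strong concavity,

$$\begin{aligned}
q(z^+)+\epsilon\ \ge\ q(z+\gamma v)+\epsilon
&\ge\gamma\langle\nabla F(z),v\rangle-\tfrac{3L}2\gamma^2\|v\|^2\\
&=\gamma\Big(\langle\nabla F(z),v\rangle-\tfrac\sigma2\|v\|^2\Big)\ \ge\ \frac3\kappa\operatorname{gap}(F,z).
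\end{aligned}\tag{10}$$

If $\operatorname{gap}(F,z)\ge\kappa\epsilon$, then (10) gives $q(z^+)\ge2\epsilon$, which proves (b). Whenever $q(z^+)\ge2\epsilon$, we have

$$q(z^+)-\epsilon\ge\max\Big\{\epsilon,\ \frac{q(z^+)+\epsilon}3\Big\},$$

so (9) and (10) prove (c). $\square$

### 3.3. Dynamic regret upper bound

**Theorem 1.** *Suppose Assumptions 1–4 hold. Run Algorithm 1 with the test of Algorithm 2, and let $N$ and $\kappa$ be as in Lemma 3. This policy depends only on $T$, $\mathcal X$, $L$ and $c_0$. For every $V_T\ge0$ it satisfies*

$$R_T\le58\,(\kappa J)^{3/2}\Big(\rho^{2/3}V_T^{1/3}T^{2/3}+\rho\sqrt T\Big),$$

*where $\kappa=O(L/\sigma)$, $J=O(\ln T)$ and $\rho=O(d\,c_0^{-1}\ln T)$. In particular,*

$$R_T=\tilde O\big(d^{2/3}V_T^{1/3}T^{2/3}+d\sqrt T\big),$$

*which implies (1).*

*Proof.* Let $\theta=(\rho^2V_T/T)^{1/3}+\rho/\sqrt T$. We must show $R_T\le58(\kappa J)^{3/2}\theta T$. If $\theta>1/2$, this follows from $R_T\le2T$.

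Otherwise $2^{-J}\le T^{-1/2}\le\theta\le1/2$, so some level $i$ has $\theta\le\epsilon_i\le2\theta$. Write $\epsilon=\epsilon_i$. Then

$$w_i=\rho^2/\epsilon^2,\qquad\rho^2V_T\le\epsilon^3T,\qquad\rho^2\le\epsilon^2T.$$

By Lemma 3, Lemmas 1 and 2 apply. Lemma 2 gives

$$\rho^2\,\mathbb EK\le4\kappa(J+1)\epsilon^2T+\epsilon^2T\le9\kappa J\epsilon^2T.$$

Substituting this into Lemma 1,

$$R_T\le\kappa\epsilon T+2\epsilon T+27(\kappa J)^{3/2}\epsilon T\le29(\kappa J)^{3/2}\epsilon T.$$

Since $\epsilon\le2\theta$, the proof is complete. $\square$

## 4. Concluding remarks

The number of certified improvements is enough to set the rate of exploration. Lemma 1 bounds the regret by this number, and Lemma 2 bounds this number by the variation. The resulting policy needs neither $V_T$ nor $\sigma$, and its variation term has the same dependence on $d$ that Liu et al. (2025) obtain with a known budget.

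The proof of Lemma 1 uses the fact that $F_I$ is fixed before the coin for $I$ is tossed. We leave open whether the same rate is attainable when nature may choose $f_t$ after seeing the earlier queries.
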